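# The Computational Cost of Group Detection in Large Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Divide-and-conquer community detection first splits a network into groups of communities, with link probabilities above the network average inside groups and below it between groups. Zhang, Song, Lu and Zhu proved that the exact maximizer of modularity recovers these groups when the number of communities is fixed. We ask whether an efficient algorithm can do so when that number grows.

We consider $n$ nodes, a fixed number $G$ of groups of linear size, and link probabilities at most a constant times their average. The answer depends on the *modularity gap* $\gamma$, the least loss of population modularity per misplaced pair of nodes. The maximizer is exact with high probability once the average degree exceeds $C\gamma^{-2}\log n$. At this degree we recover two groups in polynomial time for every $\gamma$, and we recover $G$ groups in time $\exp(O(1/\gamma))\,n^{O(1)}$ given $\gamma$.

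Our main result is a lower bound for $G\ge3$. We construct block models in which the modularity maximizer is exact and the communities can be found in polynomial time. Yet, unless NP = RP, no polynomial-time algorithm places a fraction $1/G+\varepsilon$ of the nodes in their groups. If 3-SAT with $N$ clauses has no randomized $\exp(O(N^\alpha))$-time algorithm for any $\alpha<1$, then the exponent $1/\gamma$ cannot be replaced by any smaller power of $1/\gamma$, and polynomial time already fails with $(\log n)^{1+\varepsilon}$ communities.

## 1. Introduction

The nodes of social, biological and transportation networks often fall into communities with common patterns of connection. The stochastic block model (SBM) of Holland et al. (1983) is the standard description of this structure, but it is expensive to fit when the communities are numerous. Zhang et al. (2023) proposed to divide the network first. They assume that the communities form groups, with above-average link probabilities inside groups and below-average ones between groups. They estimate the groups by maximizing modularity and then fit a block model inside each group. Extending Bickel and Chen (2009) and Zhao et al. (2012), they proved that the maximizer recovers the groups exactly when the average degree grows faster than $\log n$.

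That theorem has two limitations. It concerns the exact maximizer, whereas the implemented method is the greedy heuristic of Clauset et al. (2004). It also fixes the number of communities, whereas the method is intended for networks with many; the largest simulation has 5,000. We study how far both limitations can be removed at once.

Existing lower bounds do not settle this question. Modularity maximization is NP-hard on worst-case graphs (Brandes et al., 2008), but a block model sample with a recoverable solution is a special input. Bhamidi et al. (2026) found an obstruction to local modularity algorithms with three or more blocks, in a model that other efficient methods solve. Bounds based on planted clique or low-degree conjectures (Hajek et al., 2015; Li, 2026) concern signals so weak that the communities themselves are hard to find. Closer to our setting is the NP-hardness of planted coloring in partly adversarial models (David and Feige, 2016).

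Existing algorithms do not settle it either. Semidefinite relaxations (Amini and Levina, 2018; Chen et al., 2018) are analyzed under a uniform separation between within-group and between-group probabilities. The modularity maximizer needs no such separation. It only needs wrong partitions to lose enough population modularity, which we measure by the gap $\gamma$. General approximation schemes for dense problems reach additive accuracy $\gamma$ in time exponential in about $\gamma^{-2}$ (Frieze and Kannan, 1999; Yaroslavtsev, 2014). Time $n^{O(1/\gamma)}$ is known for satisfiable dense constraint systems that are observed without noise (Edwards, 1986; Manurangsi and Raghavendra, 2017).

In this paper we fix the number $G$ of groups, assume that they have linear size and that no link probability exceeds a constant times the average, and work at average degree at least $C\gamma^{-2}\log n$. We obtain three results.

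1. For $G=2$, one semidefinite program recovers the groups exactly, for any gap and any number of communities.
2. For every $G$, exact recovery takes time $\exp(O(1/\gamma))\,n^{O(1)}$ when $\gamma$ is given.
3. For $G\ge3$, even beating random guessing is NP-hard under randomized reductions, and it stays so when the communities are revealed. Time $\exp(O(\gamma^{-\alpha}))\,n^{O(1)}$ with $\alpha<1$ would solve 3-SAT with $N$ clauses in randomized time $\exp(O(N^{\alpha'}))$ for every $\alpha'>\alpha$.

Thus, unless NP = RP, the division step can be intractable in networks whose communities are easy to detect. The lower bounds rest on worst-case assumptions only.

Section 2 defines the model and the gap. Section 3 describes the algorithms. Section 4 states the guarantees, the lower bounds and their extension to the degree-corrected model. Section 5 concludes, and the Appendix contains the proofs.

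## 2. The Grouped SBM and Its Modularity Gap

Node $i\in[n]$ has a community $c_i\in[K]$ and a group $g_i\in[G]$, and each group is a union of communities. We treat the labels as nonrandom. The adjacency matrix $A$ is symmetric with zero diagonal. Its entries above the diagonal are independent Bernoulli variables with means $P_{ij}=B_{c_ic_j}$, and we define $P_{ii}$ by the same formula. Both $K$ and $B$ may depend on $n$. Put

$$\rho=n^{-2}\sum_{i,j}P_{ij},\qquad \lambda=n\rho,\qquad M=P/\rho-J,$$

where $J$ is the all-ones matrix. The first condition is the group condition of Zhang et al. (2023).

**Condition 1.** $M_{ij}>0$ if $g_i=g_j$, and $M_{ij}<0$ otherwise.

**Condition 2.** The numbers $G\ge2$, $\Pi_0>0$ and $\kappa\ge1$ are fixed. Every group has at least $\Pi_0n$ nodes, and $P_{ij}\le\kappa\rho$ for all $i,j$.

For $n\times n$ matrices we use the normalized quantities

$$\langle X,Y\rangle=n^{-2}\sum_{i,j}X_{ij}Y_{ij},\qquad \|X\|_1=n^{-2}\sum_{i,j}|X_{ij}|,\qquad \|X\|_2^2=\langle X,X\rangle .$$

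A labeling $e\in[G]^n$ has the matrix $X^e_{ij}=I(e_i=e_j)$. With $L=\sum_{i,j}A_{ij}$ and $\hat M=(n^2/L)A-J$, its Erdős–Rényi modularity is $Q_{ER}(e)=L\langle\hat M,X^e\rangle$.

Let $\mathcal X$ be the set of positive semidefinite matrices with unit diagonal and entries in $[0,1]$. It contains every $X^e$. For $X\in\mathcal X$, define the distance from the truth and the population loss by

$$D(X)=\|X-X^g\|_1,\qquad R(X)=\langle M,X^g-X\rangle=n^{-2}\sum_{i,j}|M_{ij}|\,|X_{ij}-X^g_{ij}|.$$

The last equality uses Condition 1. For $\gamma,\delta\in(0,1]$, the model has **gap at least $\gamma$** if

$$R(X^e)\ge\gamma D(X^e)\quad\text{for all }e\in[G]^n,$$

and it has **margin at least $\delta$** if $|M_{ij}|\ge\delta$ for all $i,j$.

The gap is at least the margin, and both are bounded below for a model of fixed shape. The gap can also be much larger than the margin. For example, take a $d$-regular graph on $[K]$ with adjacency matrix $\Gamma$. Suppose it has only one proper 3-coloring $\chi$ up to renaming colors, and that the color classes are equal. With communities of equal size, let

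$$B_{ab}/\rho=1+\tfrac12I(a=b)-\tfrac1{2d}\Gamma_{ab}+\delta\{3I(\chi_a=\chi_b)-1\}.$$

The groups are the color classes. As $\delta\to0$ the gap stays bounded away from zero, but using it requires coloring the graph.

## 3. Two Group Division Algorithms

### 3.1 Division into Two Groups

Let $\mathcal Y$ be the set of positive semidefinite matrices with unit diagonal that satisfy

$$1+a_ia_jY_{ij}+a_ja_kY_{jk}+a_ia_kY_{ik}\ge0$$

for all distinct $i,j,k$ and all signs $a_i,a_j,a_k$. We compute

$$\hat Y\in\arg\max_{Y\in\mathcal Y}\langle\hat M,Y\rangle\tag{1}$$

and divide the nodes by the signs in the first row of $\hat Y$. The constraints are the triangle inequalities used by Arora et al. (2009).

### 3.2 Division into Any Fixed Number of Groups

The second algorithm keeps soft labels $p\in\mathbb R^{n\times G}$, whose rows $p_i$ lie in the probability simplex. Each step uses a convex program to detect errors in $pp^T$ and then corrects $p$ using the guessed label of one random node. Guessing the labels of a sample goes back to Edwards (1986) and Arora et al. (1999). Write $\mathbf b_1,\dots,\mathbf b_G$ for the standard basis of $\mathbb R^G$.

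**Algorithm 1.** *Input:* $A$, $G$, a lower bound $\gamma$ on the gap, and a constant $C_1$.

Set $r=\lceil C_1/\gamma\rceil$ and $e=(1,\dots,1)$. For $l=0,1,\dots,\lceil2\log_2n\rceil$, perform the following round.

1. Set $\tau=2^{-l}$ and $\mathcal X_l=\{X\in\mathcal X:\|X-X^e\|_1\le\tau\}$.
2. Repeat $\lceil2\log_2n\rceil$ times: draw independent uniform nodes $j_1,\dots,j_r$. For every guess $(t_1,\dots,t_r)\in[G]^r$, start from $p_i=\mathbf b_{e_i}$ and do the following for $s=1,\dots,r$.
   - Record the labeling $i\mapsto\arg\max_tp_{it}$.
   - Let $X$ be the Euclidean projection of $pp^T+\hat M$ onto $\mathcal X_l$, and let $Z=X-pp^T$.
   - Simultaneously replace each $p_i$ by the projection of $p_i+\frac14Z_{ij_s}(p_{j_s}+\mathbf b_{t_s})$ onto the simplex.
3. Replace $e$ by the labeling of largest modularity recorded in this round.

*Output:* the final $e$.

### 3.3 Computational Cost

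Program (1) has $O(n^3)$ linear constraints and is solved in polynomial time. Algorithm 1 solves $O(rG^r\log^2n)$ convex programs, so it takes time $\exp(O(1/\gamma))\,n^{O(1)}$. This is polynomial when $1/\gamma=O(\log n)$, whatever the value of $K$. We use the two algorithms to locate the limit of polynomial time, and we have not tried to make the polynomial small.

## 4. Theoretical Properties

Labels are always compared up to a permutation.

### 4.1 Group Detection Consistency

**Theorem 1.** *There are constants $C,C_1$, depending only on $G,\Pi_0,\kappa$, with the following property. Suppose that Conditions 1 and 2 hold, that the gap is at least $\gamma$, and that $\gamma^2\lambda\ge C\log n$. Then with probability $1-O(1/n)$:*

*(a) $g$ is the only maximizer of $Q_{ER}$ over $[G]^n$;*

*(b) if $G=2$, program (1) returns $g$;*

*(c) Algorithm 1 returns $g$.*

Part (a) extends the strong consistency result of Zhang et al. (2023) to any number of communities. The order $\gamma^{-2}\log n$ is needed by every estimator already in the planted partition model (Chen and Xu, 2016).

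Part (b) assumes only a bound on cuts. In the related censored model, Abbe et al. (2014) use a cut condition for maximum likelihood but a spectral condition for its relaxation. Makarychev et al. (2014) showed that triangle inequalities give exact solutions on sufficiently stable cut problems. Here the factor $\sqrt{\log n}$ that such arguments lose is absorbed by the $\log n$ that exact recovery requires anyway.

### 4.2 Lower Bounds for Three or More Groups

Given sequences $\gamma_n,\lambda_n,\delta_n$, let $\mathcal H_n$ be the set of models on $n$ nodes with the following properties.

- Condition 1 holds with $G$ groups of equal size.
- There are $K\le1/\gamma_n$ communities, all of equal size.
- Every row of $P$ sums to $\lambda_n$.
- The gap is at least $\gamma_n$ and the margin is at least $\delta_n$.
- $B_{aa}/\rho\in[11/8,2]$, and $B_{ab}/\rho\in[1/2,9/8]$ for $a\ne b$.

Fix $\varepsilon\in(0,1/2)$. We consider randomized algorithms that receive both $A$ and the true communities $c$. Such an algorithm *beats chance* if, for all large $n$ and every model in $\mathcal H_n$, with probability at least $\varepsilon$ it returns a labeling in $[G]^n$ that agrees with $g$ on at least $(1/G+\varepsilon)n$ nodes.

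Two of the bounds use the following assumption. It is weaker than the randomized exponential time hypothesis, which we do not assume.

**Hypothesis S.** For no $\alpha<1$ can 3-SAT with $N$ clauses be decided in randomized time $\exp(O(N^\alpha))$.

**Theorem 2.** *Fix $G\ge3$ and $\varepsilon\in(0,1/2)$.*

*(a) Let $\gamma_n=n^{-\mu}$ and $\lambda_n=\lceil n^\nu\rceil$ with $0<2\mu<\nu<1$, and let $\delta_n=(n\lambda_n)^{-1/2}$. Unless NP = RP, no polynomial-time algorithm beats chance.*

*(b) Take the same $\gamma_n$ and $\lambda_n$, any $\alpha\in(0,1)$, and $\delta_n=(\gamma_n^{\alpha}n\lambda_n)^{-1/2}$. Under Hypothesis S, no algorithm with running time $\exp(O(\gamma_n^{-\alpha}))$ beats chance.*

*(c) Let $\gamma_n=(\log n)^{-\mu}$ and $\lambda_n=\lceil(\log n)^\nu\rceil$ with $\mu>1$ and $\nu>2\mu+1$, and let $\delta_n=(n\lambda_n)^{-1/2}$. Under Hypothesis S, no polynomial-time algorithm beats chance.*

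*(d) In all three settings the following holds unconditionally, with probability $1-O(1/n)$ uniformly over $\mathcal H_n$. The modularity maximizer equals $g$, and a polynomial-time algorithm recovers $c$ exactly from $A$.*

Under Hypothesis S, part (b) shows that the power of $1/\gamma$ in the cost of Algorithm 1 is optimal. Part (c) shows that its polynomial range $1/\gamma=O(\log n)$ cannot be extended to any higher power of $\log n$.

The proof has two main difficulties. The first is that an ordinary reduction to coloring allows a very wrong coloring to violate a single edge, which gives a gap near $N^{-2}$. Matching Algorithm 1 requires a gap near $N^{-1}$. We therefore need a constraint system of nearly linear size in which the number of violations controls the distance from a unique solution. Paradise (2021) obtained such systems with polynomial size. We accept a weaker proportionality and obtain nearly linear size, using the arithmetization of Babai et al. (1991) and a product test in the manner of Ben-Sasson and Sudan (2006). Our coloring gadget is of the kind used by Dinur et al. (2009). The idea of decoding a witness from a slight correlation comes from Kumar and Sivakumar (1999) and Feige et al. (2000).

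The second difficulty is that Condition 1 is strict, so the sign of every entry of $M$ reveals part of the solution. A reduction cannot write this matrix down. It samples from a nearby model instead and pays for the change of measure. The margins in Theorem 2 are small for this reason, and the next result shows that they have to be.

**Proposition 3.** *Suppose that Conditions 1 and 2 hold, the margin is at least $\delta$, and $\delta^2n\lambda/K\to\infty$. Given $A$ and $c$, a polynomial-time algorithm mislabels $o(n)$ nodes with probability tending to one.*

In particular, the margin in Theorem 2(b) with any $\alpha>1$ would make beating chance easy. The proof adapts the argument of Guédon and Vershynin (2016).

### 4.3 Extension to the Degree-corrected SBM

Now let the Bernoulli means be $P_{ij}=\theta_i\theta_jB_{c_ic_j}$ with $\theta_i>0$. Put $d=A\mathbf1$ and $\bar d=P\mathbf1$, and redefine

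$$M=P/\rho-\bar d\bar d^T/\lambda^2,\qquad \hat M=(n^2/L)(A-dd^T/L).\tag{2}$$

Then $L\langle\hat M,X^e\rangle$ is the degree-corrected modularity $Q_{DC}(e)$. Condition 1 becomes the degree-corrected group condition of Zhang et al. (2023), with community frequencies weighted by $\theta$.

**Theorem 4.** *With the definitions (2), Theorems 1 and 2 hold with $Q_{DC}$ in place of $Q_{ER}$.*

## 5. Conclusion and Future Work

Under Conditions 1 and 2, the statistical guarantee for group division extends to any number of communities at degree of order $\gamma^{-2}\log n$. For two groups it can be attained in polynomial time. For three or more groups it cannot, unless NP = RP, and under Hypothesis S the cost $\exp(O(1/\gamma))$ has the right power of $\gamma$.

The lower bounds concern recovery of the true groups. They do not exclude other divisions that merely keep communities intact, and such divisions are easy to find in our examples. Our bounds also leave a factor $\gamma^{-o(1)}$ in the exponent undetermined. It remains open how the cost depends on a growing $G$, and whether two groups can be recovered in nearly linear time under the assumptions of Theorem 1.

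## Appendix

Implied constants depend only on parameters that are held fixed. Write $W=\hat M-M$.

We treat convex programs as solved exactly. Each feasible set contains a ball of radius $n^{-O(1)}$ in its affine hull, so the ellipsoid method gives feasible solutions of accuracy $2^{-n}$ in polynomial time. The arguments below tolerate inverse polynomial errors, including those from rounding the iterates.

### A.1 Upper Bounds

**Lemma 5.** *Suppose $P_{ij}\le\kappa\rho$ and $\lambda\ge\log n$. Fix a partition $U$ of the nodes into parts $U_t$ of size at least $\beta n$, with matrix $X^U$. There is $C_0=C_0(\kappa)$ such that, with probability $1-O(1/n)$,*

$$\|W\|_{op}\le\frac{C_0n}{\sqrt\lambda},\qquad \max_{i,t}\Big|\sum_{j\in U_t}W_{ij}\Big|\le C_0n\sqrt{\frac{\log n}{\lambda}}.\tag{3}$$

*Whenever (3) holds, every $X\in\mathcal X$ satisfies*

$$|\langle W,X-X^U\rangle|\le\frac{4C_0}{\beta}\sqrt{\frac{\log n}{\lambda}}\;\|X-X^U\|_1.\tag{4}$$

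**Proof.** Theorem 5.2 of Lei and Rinaldo (2015) gives $\|A-\mathbb EA\|_{op}=O(\sqrt s)$ with probability $1-O(1/n)$ whenever $s\ge\max(n\max P_{ij},\log n)$. Hence $\|A-P\|_{op}=O(\sqrt\lambda)$, and in particular $L=n\lambda(1+O(\lambda^{-1/2}))$. By Bernstein's inequality, with probability $1-O(1/n)$ every row sum of $A-P$ over a part $U_t$ or over $[n]$ is $O(\sqrt{\lambda\log n})$. Now (3) follows from

$$W=(n^2/L)(A-P)+(n^2/L-1/\rho)P,\tag{5}$$

because the last matrix has entries $O(\lambda^{-1/2})$.

For (4) we use a standard decomposition (see Chen and Xu, 2016). Let $E$ be the orthogonal projector onto the span of the indicators of the parts, and let $E'=I-E$. Then

$$W=(EW+WE-EWE)+E'WE'.$$

By (3), the entries of the bracket are at most $3C_0\beta^{-1}\sqrt{\log n/\lambda}$ in absolute value. Also $E'X^UE'=0$, and $E'XE'$ is positive semidefinite with trace

$$\sum_t|U_t|^{-1}\sum_{i,j\in U_t}(1-X_{ij})\le(n/\beta)\|X-X^U\|_1 .$$

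So the term $E'WE'$ contributes at most $C_0\beta^{-1}\lambda^{-1/2}\|X-X^U\|_1$. ∎

**Lemma 6.** *Under Condition 2, every $e\in[G]^n$ differs from a relabeling of $g$ on at most $2nD(X^e)/\Pi_0^2$ nodes.*

**Proof.** We may assume $D(X^e)<\Pi_0^2/2$. In group $t$, let $m_tn$ nodes have a label other than the most frequent one. Each node of the group is separated by $e$ from at least $m_tn$ others in the group, so $\sum_tm_t\le D(X^e)/\Pi_0<\Pi_0/2$. If two groups had the same most frequent label, then $D(X^e)>2(\Pi_0/2)^2$, a contradiction. The most frequent labels therefore give the required relabeling. ∎

**Proof of Theorem 1.** Work on the event of Lemma 5 for the partition into groups, and put $\eta=4C_0\Pi_0^{-1}\sqrt{\log n/\lambda}$. Taking $C$ large makes $\eta/\gamma$ as small as we wish.

*Part (a).* If $\eta\le\gamma/2$, then (4) and the gap give, for all $e$,

$$\tfrac12R(X^e)\le\langle\hat M,X^g-X^e\rangle\le\tfrac32R(X^e).\tag{6}$$

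The left side is positive unless $X^e=X^g$.

*Part (b).* Encode the groups by $s\in\{\pm1\}^n$. Let $Y\in\mathcal Y$ be the Gram matrix of unit vectors $v_i$, and let $z_i$ be the vectors $s_iv_i/2$ centered to have mean zero. Put

$$\Lambda_{ij}=\|z_i-z_j\|^2=(1-s_is_jY_{ij})/2.$$

The constraints of $\mathcal Y$ make $\Lambda$ satisfy the triangle inequality. With $W'_{ij}=s_is_jW_{ij}$ and $V=n^{-2}\sum_{i,j}|M_{ij}|\Lambda_{ij}$, we have

$$\tfrac12\langle\hat M,ss^T-Y\rangle=V+\langle W',\Lambda\rangle.$$

For a set $F$ of nodes, let $\Lambda^F_{ij}=|I(i\in F)-I(j\in F)|$. Applying the gap to $g$ with the labels in $F$ flipped gives

$$n^{-2}\sum_{i,j}|M_{ij}|\Lambda^F_{ij}\ge\gamma\|\Lambda^F\|_1.\tag{7}$$

We use (7) twice. First, Arora et al. (2009) prove the following for any nonnegative weights $w$ and any nonzero squared Euclidean distances $\Lambda$ satisfying the triangle inequality: some nontrivial $F$ has

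$$\frac{\langle w,\Lambda^F\rangle}{\|\Lambda^F\|_1}\le O(\sqrt{\log n})\frac{\langle w,\Lambda\rangle}{\|\Lambda\|_1}.$$

Hence $\|\Lambda\|_1=O(\sqrt{\log n})\,V/\gamma$.

Second, let $b_i=\|z_i\|^2$, with mean $\bar b=\|\Lambda\|_1/2$. Since $n^{-1}\sum_k\Lambda_{ik}=b_i+\bar b$, the triangle inequality gives $|b_i-b_j|\le\Lambda_{ij}$. Integrating (7) over the level sets of $b$ yields

$$n^{-1}\sum_i|b_i-\bar b|\le n^{-2}\sum_{i,j}|b_i-b_j|\le V/\gamma.$$

Let $w_i=n^{-1}\sum_jW'_{ij}$, with mean $\bar w$. Then

$$\langle W',\Lambda\rangle=\frac2n\sum_iw_i(b_i-\bar b)+2\bar b\bar w-\frac2{n^2}\sum_{i,j}W'_{ij}\,z_i\cdot z_j .$$

By (3), $|w_i|\le2C_0\sqrt{\log n/\lambda}$. Each of the last two terms is at most $\|W\|_{op}\|\Lambda\|_1/n$ in absolute value. Therefore

$$|\langle W',\Lambda\rangle|\le4C_0\sqrt{\frac{\log n}\lambda}\,\frac V\gamma+\frac{2C_0}{\sqrt\lambda}\|\Lambda\|_1=O\Big(\sqrt{\frac{\log n}{\gamma^2\lambda}}\Big)V\le\frac V2 .$$

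It follows that $\langle\hat M,ss^T-Y\rangle\ge V=\Omega(\gamma/\sqrt{\log n})\,\|\Lambda\|_1$. So $ss^T$ is the only maximizer of (1).

*Part (c).* We show that a round starting with $D(X^e)\le\tau$ ends with $D(X^e)\le\tau/2$, except with probability $n^{-2}$. The first round meets this hypothesis. After the last round $D(X^e)<n^{-2}$, which forces $X^e=X^g$.

Under the hypothesis, $X^g\in\mathcal X_l$, and $D(X)\le2\tau$ for all $X\in\mathcal X_l$. Write $|p|^2=n^{-1}\sum_i\|p_i\|^2$. Relabel $g$ as in Lemma 6 and let $p_i^*=\mathbf b_{g_i}$. The starting point satisfies $|p-p^*|^2\le4\tau/\Pi_0^2$. We follow the run whose guesses are $t_s=g_{j_s}$. In this run, $j_s$ is independent of the iterate $p$ at the start of step $s$.

Since $X$ is a projection onto a convex set containing $X^g$, we have $\langle\hat M-Z,X^g-X\rangle\le0$. Together with (4), this gives

$$\langle Z,X^g-pp^T\rangle\ge\|Z\|_2^2+R(X)-2\eta\tau .$$

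Since $Z$ is symmetric and $X^g=p^*p^{*T}$,

$$\langle Z,X^g-pp^T\rangle=n^{-2}\sum_{i,j}Z_{ij}\,(p_i^*-p_i)\cdot(p_j^*+p_j).$$

Projection onto the simplex does not increase the distance to $p_i^*$, and $\|p_j^*+p_j\|^2\le4$. Averaging over $j_s$, the next iterate $p'$ therefore satisfies

$$\begin{aligned}\mathbb E|p'-p^*|^2&\le|p-p^*|^2-\tfrac12\langle Z,X^g-pp^T\rangle+\tfrac14\|Z\|_2^2\\&\le|p-p^*|^2-\tfrac14\{\|Z\|_2^2+R(X)\}+\eta\tau.\end{aligned}\tag{8}$$

Let $e'$ be the labeling recorded from $p$. If $e'_i=e'_j$, then $p_i\cdot p_j\ge G^{-2}$. Otherwise $1-p_i\cdot p_j\ge G^{-2}$. Consequently

$$|X^{e'}_{ij}-X^g_{ij}|\le G^4(p_i\cdot p_j-X^g_{ij})^2\le2G^4\big(Z_{ij}^2+|X_{ij}-X^g_{ij}|\big).$$

Multiplying by $|M_{ij}|\le\kappa^2$ and averaging gives $R(X^{e'})\le2G^4\kappa^2\{\|Z\|_2^2+R(X)\}$.

Now sum (8) over the $r$ steps. The smallest recorded value of $R$ has expectation at most

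$$8G^4\kappa^2\Big(\frac4{\Pi_0^2r}+\eta\Big)\tau\le\frac{\gamma\tau}{12},$$

provided $C$ and $C_1$ are large. By Markov's inequality, each repetition records a labeling with $R\le\gamma\tau/6$ with probability at least $1/2$. Some repetition does so except with probability $n^{-2}$. By (6), the selected labeling then has $R\le\gamma\tau/2$, and hence $D\le\tau/2$. ∎

### A.2 A Stable Constraint System of Nearly Linear Size

A system of constraints on Boolean variables is **$\Delta$-stable** if it has the following three properties.

- Each variable occurs in at most $\Delta$ constraints.
- Some assignment $y^*$ satisfies every constraint.
- Every assignment that violates $b$ constraints differs from $y^*$ in at most $\Delta b$ variables.

We turn a uniquely satisfiable formula into such a system. Let $\mathbb F$ be a field with $q$ elements and fix $m\ge3$. A *line* in $\mathbb F^m$ always means an axis-parallel line. A polynomial has *degree below $r$* if this holds in each variable separately.

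**Lemma 7.** *Let $q\ge4r$. If $f:\mathbb F^m\to\mathbb F$ has degree below $r$ on all but $b$ lines, then it differs from a polynomial of degree below $r$ at $O(q^2b)$ points.*

**Proof.** A *$j$-flat* is obtained by fixing $m-j$ coordinates. Its *slices* are the $(j-1)$-flats inside it, and they form $j$ parallel classes. Call a line good if $f$ has degree below $r$ on it. Call a 2-flat good if all its lines are good. For $j\ge3$, call a $j$-flat good if each parallel class has at most $q/4$ bad slices.

We attach to each good flat $F$ a polynomial $f_F$ of degree below $r$ that restricts to $f_{F'}$ on each good slice $F'$. In dimensions one and two, take $f_F=f|_F$.

In dimension $j\ge3$, let $F_1,F_2$ be good slices of $F$ from different classes. In a third class, at least $q/4\ge r$ slices $F_3$ are such that $F_3$, $F_1\cap F_3$ and $F_2\cap F_3$ are all good. For each of them, induction gives $f_{F_1}=f_{F_3}=f_{F_2}$ on $F_1\cap F_2\cap F_3$. Polynomials of degree below $r$ that agree on $r$ parallel slices are equal. Hence $f_{F_1}=f_{F_2}$ on $F_1\cap F_2$.

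Define $f_F$ by interpolation from $r$ good slices of the first class. By the agreement just proved, it restricts correctly to every good slice of every other class. Using $r$ good slices of the second class, it then restricts correctly to every good slice of the first class too.

Let $b_j$ count the bad $j$-flats. Then $b_2\le mb$, and $b_j\le4mb_{j-1}/q$ for $j\ge3$. So the bad flats cover $O(q^2b)$ points. If $\mathbb F^m$ itself is bad, the claim is trivial. Otherwise $f=f_{\mathbb F^m}$ at every point that lies in no bad flat. ∎

**Parameters.** Let $\varphi$ be a 3-CNF formula with $N$ clauses, each having three literal slots. Fix an integer $k$ with $2^k\ge32/\varepsilon^2$ and a constant $C_2>m(128/\varepsilon^3)^2$. Let $h$ be the least multiple of 3 with $h^m\ge3N$, and let $q$ be the least power of two with $q\ge C_2h$. Thus $q\ge16h$ and $q=\Theta(N^{1/m})$. We assume that $N$ is large.

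Choose $H\subset\mathbb F$ with $|H|=h$. After repeating clauses, we identify the slots with $H^m$ so that the slots of each clause lie on a line in direction 1.

**Equations along lines.** Let $\pi$ be a permutation of the slots whose cycles are the sets of occurrences of the variables. We can write $\pi=\pi_1\circ\cdots\circ\pi_{2m-1}$, where each permutation $\pi_t$ changes only one fixed coordinate.

This is classical Beneš routing. Join the direction-1 line of $x$ to that of $\pi(x)$, for each slot $x$. The result is an $h$-regular bipartite multigraph, so its edges can be properly colored by $H$ in polynomial time. Move each $x$ in direction 1 to the layer named by its color, route within the layers by induction, and move in direction 1 again.

Consider tables $f_0,\dots,f_{2m-2}:H^m\to\mathbb F$, and set $f_{2m-1}=f_0$. Let $\beta(x)\in\{0,1\}$ be the value that satisfies the literal in slot $x$. Impose, for all $x\in H^m$ and $1\le t\le2m-1$,

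$$f_t(x)-f_{t-1}(\pi_t(x))=0,\qquad f_0(x)^2-f_0(x)=0,\qquad \prod_{x'\text{ in the clause of }x}\big(f_0(x')-\beta(x')\big)=0.\tag{9}$$

The equations of the first kind determine all $f_t$ from $f_0$ and force $f_0=f_0\circ\pi$. So the solutions of (9) correspond bijectively to the satisfying assignments of $\varphi$.

**Extension to $\mathbb F^m$.** Write $x^{j\to u}$ for $x$ with coordinate $j$ replaced by $u$. Each of the $2m+1$ families in (9) has a direction $j$ such that its left side is a polynomial of total degree at most three in the values $f_t(x^{j\to u})$, $u\in H$. The coefficients are known functions of $x\in H^m$. Extend them to polynomials of degree below $h$. This defines an expression $\Phi(x)$ for all $x\in\mathbb F^m$ in terms of tables $f_t$ on $\mathbb F^m$.

Our unknowns are now tables on $\mathbb F^m$. They are the $f_t$, required to have degree below $h$, and for each family the tables $\Phi_0,\dots,\Phi_m$, required to have degree below $4h$. With $\ell_u$ the Lagrange basis polynomials of $H$, we require the identities

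$$\Phi_0(x)=\Phi(x),\qquad \Phi_j(x)=\sum_{u\in H}\ell_u(x_j)\,\Phi_{j-1}(x^{j\to u})\quad(1\le j\le m),\qquad \Phi_m(x)=0.\tag{10}$$

The recursion makes $\Phi_m$ the interpolant of $\Phi|_{H^m}$, so the last identity is equivalent to that family in (9). If $\varphi$ has exactly one satisfying assignment, then exactly one collection of tables meets the degree bounds and (10). We call it *canonical*.

Each identity at $x$ involves only entries on one line through $x$, in a direction fixed for that identity. A line *passes* if all tables meet their degree bounds on it and all identities of its direction hold at its points.

**The Boolean system.** Represent table entries by their bits in a basis over $\mathbb F_2$. For each line, build a circuit with fan-in two that decides whether the line passes. Each identity has $O(h^3)$ terms at each of $q$ points, so $O(q^5)$ gates suffice. For each $(x,\zeta)\in\mathbb F^m\times\mathbb F$, build a circuit with $O(\log^2q)$ gates whose $k$ output gates hold $[\zeta f_0(x)]_k$, the first $k$ bits of the product.

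The variables are the table bits and the gate values. There are three kinds of constraints:

- each gate is computed correctly;
- each line circuit outputs 1;
- for each $(x,\zeta)$, there are $q^4$ copies of the always-true constraint on the $k$ output gates.

Constraints of the last kind are called *readouts*. They impose nothing, but they will supply almost all nodes of the network. There are $q^{m+5}$ readouts and $O(q^{m+4})$ other constraints. Every constraint has at most $k$ variables, and every variable occurs $O(q^5)$ times.

**Lemma 8.** *If $\varphi$ has exactly one satisfying assignment and $N$ is large, the system is $q^9$-stable.*

**Proof.** Let $y^*$ consist of the canonical tables and the resulting gate values. Suppose an assignment violates $b$ constraints. A failing line has a violated constraint in its own circuit, so at most $b$ lines fail.

By Lemma 7, changing $O(q^2b)$ entries turns all tables into polynomials that meet their degree bounds. A changed entry affects an identity at no more than $q$ points. So the polynomials violate each identity at $O(q^3b)$ points.

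Both sides of each identity now have degree below $4h\le q/4$. A false identity therefore fails at $(3q/4)^m$ points or more. Hence either the polynomials are canonical or $q^m=O(q^3b)$. In both cases the original tables differ from the canonical ones in $O(q^3b)$ entries.

A gate can differ from $y^*$ only if its circuit contains a violated constraint or reads a wrong entry. The circuits that read a given entry have $O(q^5)$ gates in total. So $O(q^8b)$ variables differ from $y^*$. ∎

### A.3 The Hard Networks

Let the system have $T$ constraints, and put $\Delta=q^9$. For a constraint $v$, let $\Sigma_v$ be its nonempty set of satisfying local assignments. The communities are the pairs $(v,\psi)$, where $\psi$ is any function from $\Sigma_v$ to $[G]$. Those with a given $v$ form a *gadget*. Their total number is $K=O(q^{m+5})$.

We place three kinds of weighted edges on the communities, adding the weights of parallel edges.

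- **Negative edges** join $(v,\psi)$ and $(v,\psi')$ when $\psi(\sigma)\ne\psi'(\sigma)$ for every $\sigma\in\Sigma_v$. Their weight is $\frac12(G-1)^{-|\Sigma_v|}$.
- **Variable edges** join $(v,\psi_i)$ and $(v',\psi_i)$ when distinct constraints $v,v'$ share a variable $i$, where $\psi_i(\sigma)=1+\sigma_i$. Their weight is $1/(32k\Delta)$.
- **Color edges** join $(v,t)$ and $(v',t)$ for all $v\ne v'$ and all constant functions $t\in[G]$. Their weight is $1/(32T)$.

Variable edges and color edges are positive. For $a\neq b$, let $S_{ab}$ be the signed weight between communities $a$ and $b$, and choose $S_{aa}$ so that each row sums to zero. Every community has negative weight exactly $1/2$ and positive weight at most $1/16$. Hence

$$S_{aa}\in[7/16,1/2],\qquad S_{ab}\in[-1/4,1/16]\quad(a\ne b).$$

The matrix $S$ is computed from $\varphi$ in polynomial time.

For the next two lemmas, suppose that $\varphi$ has exactly one satisfying assignment. Color the communities by $\chi^*(v,\psi)=\psi(y^*|_v)$. The color classes have equal size. Negative edges join different colors, and positive edges join equal colors. For $n$ divisible by $K$, $0<\rho\le1/4$ and $0\le\delta\le1/(16G)$, take communities of equal size and

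$$B^\delta_{ab}=\rho\big[1+S_{ab}+\delta\{G\,I(\chi^*_a=\chi^*_b)-1\}\big].\tag{11}$$

The groups are the color classes of $\chi^*$. Every row of $P$ sums to $n\rho$, and the entries obey the bounds in the definition of $\mathcal H_n$. For $\delta>0$, Condition 1 holds and $|M_{ij}|\ge|S_{c_ic_j}|+\delta$.

**Lemma 9.** *For $\delta>0$, model (11) has gap $\Omega(1/(K\Delta^3))$, uniformly in $n,\rho,\delta$.*

**Proof.** First consider a coloring $\chi:[K]\to[G]$. It violates a negative edge if the ends have the same color, and a positive edge if they have different colors. Let $w$ be the total violated weight. We claim that $\chi$ differs from a relabeling of $\chi^*$ on $O(\Delta^3w)$ communities.

Call a gadget *proper* if none of its negative edges is violated. All but $O(w)$ gadgets are proper. We may assume that at least half are, since otherwise the claim is trivial.

The negative edges of a gadget form a tensor power of the complete graph on $G$ vertices. Greenwell and Lovász (1974) proved that, for $G\ge3$, every proper $G$-coloring of such a power is a coordinate projection followed by a permutation. So a proper gadget satisfies

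$$\chi(v,\psi)=\omega_v(\psi(\sigma_v))$$

for some $\sigma_v\in\Sigma_v$ and some permutation $\omega_v$ of $[G]$. This is the step that needs $G\ge3$.

Let $\omega$ be the most frequent permutation, and call the proper gadgets with $\omega_v=\omega$ *aligned*. There are at least $T/(2\,G!)$ of them. Every other proper gadget has violated color edges of total weight at least $1/(64\,G!)$ leading to aligned gadgets. So all but $O(w)$ gadgets are aligned. Moreover, $O(\Delta w)$ variable edges are violated.

Define $y_i$ by reading variable $i$ from $\sigma_v$ for any aligned $v$ that contains it, and put $y_i=0$ if there is none. If $v$ is aligned and meets no violated variable edge, then $y|_v=\sigma_v$. So $y$ violates $O(\Delta w)$ constraints. By Lemma 8 it differs from $y^*$ in $O(\Delta^2w)$ variables, and these occur in $O(\Delta^3w)$ constraints. Outside all the exceptional gadgets counted so far, $\chi=\omega\circ\chi^*$. This proves the claim.

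Now let $e\in[G]^n$. Let $\epsilon_{ab}$ be the fraction of ordered node pairs from communities $a$ and $b$ on which $X^e$ and $X^g$ differ. Color each community by the label of an independent uniform member. For $a\ne b$, this coloring gets the pair $(a,b)$ wrong with probability $\epsilon_{ab}$. By the claim it gets $O(K\Delta^3w)$ pairs wrong. Taking expectations,

$$\sum_{a\ne b}\epsilon_{ab}\le O(K\Delta^3)\sum_{a\ne b}|S_{ab}|\,\epsilon_{ab}.$$

Also $\epsilon_{aa}\le3S_{aa}\epsilon_{aa}$. Adding these bounds and dividing by $K^2$ gives $D(X^e)\le O(K\Delta^3)R(X^e)$. ∎

**Lemma 10.** *For large $N$, the satisfying assignment of $\varphi$ can be computed in time $n^{O(1)}$ from $\varphi$, $c$ and any labeling $e$ that agrees with $g$ on at least $(1/G+\varepsilon)n$ nodes.*

**Proof.** We try all $G!$ relabelings, so assume that $e$ is correctly relabeled. Readout gadgets contain all but an $O(1/q)$ fraction of the nodes. Hence $e$ is correct on at least a fraction $1/G+\varepsilon/2$ of the readout nodes. These nodes are divided equally among the points $x\in\mathbb F^m$.

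Fix $x$ and choose one of its readout nodes $i$ uniformly. Its community determines a pair $(\zeta,\psi)$, which is uniform on $\mathbb F\times[G]^{\{0,1\}^k}$. Its group is $\psi([\zeta f_0(x)]_k)$, where $f_0$ is the canonical table. Define the list

$$\mathcal L_x=\big\{z\in\mathbb F:\ \mathbb P\big(e_i=\psi([\zeta z]_k)\big)\ge1/G+\varepsilon/4\big\}.$$

These lists can be computed from $e$. By averaging, $f_0(x)\in\mathcal L_x$ for at least a fraction $\varepsilon/4$ of the points.

To bound the list size, let $u_z=\mathbf b_{\psi([\zeta z]_k)}-\mathbf1/G$. Then $\mathbb E\|u_z\|^2\le1$. For $z\ne z'$, the strings $[\zeta z]_k$ and $[\zeta z']_k$ coincide with probability $2^{-k}$. Given that they differ, $u_z$ and $u_{z'}$ are independent with mean zero. So $\mathbb E(u_z\cdot u_{z'})\le2^{-k}$. For $z\in\mathcal L_x$ we have $\mathbb E(u_z\cdot\mathbf b_{e_i})\ge\varepsilon/4$. Applying Cauchy–Schwarz to $\sum_{z\in\mathcal L_x}u_z$ gives

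$$(|\mathcal L_x|\,\varepsilon/4)^2\le|\mathcal L_x|+2^{-k}|\mathcal L_x|^2,$$

so $|\mathcal L_x|\le32/\varepsilon^2$.

For each $j\le32/\varepsilon^2$, form the table whose entry at $x$ is the $j$th member of $\mathcal L_x$, or zero if there is none. One of these tables agrees with $f_0$ on at least a fraction $\varepsilon^3/128$ of the points.

Following Pellikaan and Wu (2004), identify $\mathbb F^m$ with the field of order $q^m$. Each coordinate is $\mathbb F$-linear, so it is a univariate polynomial of degree at most $q^{m-1}$. Thus $f_0$ is a univariate polynomial of degree at most $mhq^{m-1}\le(m/C_2)q^m$.

The algorithm of Guruswami and Sudan (1999) lists in polynomial time all polynomials of degree at most $r$ that agree with a word of length $q^m$ in more than $\sqrt{rq^m}$ places. Since $\sqrt{m/C_2}<\varepsilon^3/128$, it finds $f_0$. We restrict each listed polynomial to $H^m$ and test the resulting assignment on $\varphi$. ∎

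**Proof of Theorem 2.** Suppose that an algorithm beats chance within the stated time. We use it to decide a 3-CNF formula with $N_0$ clauses.

*Step 1: a unique solution.* Valiant and Vazirani (1986) showed that requiring a pairwise independent hash of random length to vanish leaves a satisfiable formula with exactly one solution with probability $\Omega(1/N_0)$. We use a random affine map over $\mathbb F_2$ with a Toeplitz matrix. By fast polynomial multiplication, it has circuits of size $N_0(\log N_0)^{O(1)}$. Writing the gates as clauses preserves the number of solutions. We obtain a formula $\varphi$ with $N=N_0(\log N_0)^{O(1)}$ clauses, which is unsatisfiable whenever the original formula is.

*Step 2: the model.* Fix $\xi>0$ and carry out the construction with $m>32/\xi$. Then $K\Delta^3=O(q^{m+32})=o(N^{1+\xi})$. Let $n$ be the least multiple of $K$ with $1/\gamma_n\ge N^{1+\xi}$, and set $\rho=\lambda_n/n$. Suppose that $\varphi$ has exactly one solution. By Lemma 9, model (11) with $\delta=\delta_n$ belongs to $\mathcal H_n$ for large $N$.

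*Step 3: change of measure.* We sample $A$ from $B^0$, which does not depend on $\chi^*$. We run the algorithm on $(A,c)$, stopping it at its time bound. Let $\mathcal E$ be the event that its output agrees with $g$ on at least $(1/G+\varepsilon)n$ nodes. Write $\mathbb P_\delta$ for the law under $B^\delta$, and $P^\delta_{ij}$ for its link probabilities.

We have $|P^\delta_{ij}-P^0_{ij}|\le G\delta\rho$ and $P^0_{ij}(1-P^0_{ij})\ge\rho/4$. Applying Cauchy–Schwarz to the likelihood ratio gives

$$\varepsilon^2\le\mathbb P_\delta(\mathcal E)^2\le\mathbb P_0(\mathcal E)\prod_{i<j}\Big(1+\frac{(P^\delta_{ij}-P^0_{ij})^2}{P^0_{ij}(1-P^0_{ij})}\Big)\le\mathbb P_0(\mathcal E)\exp(2G^2\delta_n^2n\lambda_n).$$

On $\mathcal E$, Lemma 10 yields the satisfying assignment. We repeat Steps 1–3 a total of $O(N_0\exp(2G^2\delta_n^2n\lambda_n))$ times, and accept only on finding an assignment that satisfies the original formula. This decides 3-SAT with one-sided error at most $1/3$.

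*Step 4: running time.* In case (a), $n=N^{O(1)}$ and $\delta_n^2n\lambda_n=1$. The total time is polynomial, so NP = RP.

In case (b), $n=N^{O(1)}$, $1/\gamma_n=O(N^{1+\xi})$ and $\delta_n^2n\lambda_n=\gamma_n^{-\alpha}$. The total time is $\exp(O(N^{(1+\xi)\alpha}))$.

In case (c), $\delta_n^2n\lambda_n=1$ and the total time is $n^{O(1)}=\exp(O(N^{(1+\xi)/\mu}))$.

For small $\xi$, the last two bounds contradict Hypothesis S.

*Part (d).* In all three settings $\gamma_n^2\lambda_n/\log n\to\infty$, so Theorem 1(a) applies with $\kappa=2$ and $\Pi_0=1/G$. The entries of $M-J/4$ are at least $1/8$ within communities and at most $-1/8$ between them. Applying Lemma 5 to the partition into communities gives, for all $X\in\mathcal X$,

$$\langle\hat M-J/4,\,X^c-X\rangle\ge\Big(\frac18-4C_0K\sqrt{\frac{\log n}{\lambda_n}}\Big)\|X-X^c\|_1.$$

Since $K\le1/\gamma_n$, the bracket tends to $1/8$. So maximizing $\langle\hat M-J/4,X\rangle$ over $\mathcal X$ returns $X^c$. ∎

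### A.4 Remaining Proofs

**Proof of Proposition 3.** Choose $t$ with $t/K\to\infty$ and $t/(\delta^2n\lambda)\to0$. At most $4^K$ pairs $u,v\in\{\pm1\}^n$ are constant on communities. By Bernstein's inequality, with probability tending to one they all satisfy

$$|u^T(A-P)v|=O(\sqrt{tn\lambda})=o(\delta n\lambda).$$

In particular $L=(1+o(\delta))n\lambda$, and (5) gives $|\langle W,uv^T\rangle|=o(\delta)$.

Grothendieck's inequality says that replacing signs by unit vectors increases the maximum of a bilinear form by a factor of at most two. Hence $|\langle W,X\rangle|=o(\delta)$ uniformly over the matrices $X\in\mathcal X$ that are constant on pairs of communities. Let $\hat X$ maximize $\langle\hat M,X\rangle$ among these matrices. Then

$$\delta D(\hat X)\le R(\hat X)\le\langle W,\hat X-X^g\rangle=o(\delta).$$

Given nodes $i_1,\dots,i_G$, label each node $j$ by $\arg\max_s\hat X_{i_sj}$. If $i_s$ lies in group $s$ for every $s$, then a mislabeled $j$ has $\sum_s|\hat X_{i_sj}-X^g_{i_sj}|\ge1$. By averaging, some such tuple mislabels at most a fraction $D(\hat X)/\Pi_0$ of the nodes.

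Try all $n^G$ tuples and keep the labeling $e$ that minimizes $\|X^e-\hat X\|_1$. Then $D(X^e)=O(D(\hat X))=o(1)$, and Lemma 6 completes the proof. ∎

**Proof of Theorem 4.** The proof of Theorem 1 uses the model only through Condition 1, the gap, the group sizes, the bound $|M_{ij}|\le\kappa^2$ and (3). Only (3) needs a new argument.

Under (2), $W$ equals the right side of (5) minus $uu^T-\bar u\bar u^T$, where $u=nd/L$ and $\bar u=\bar d/\lambda$. The entries of $\bar u$ are at most $\kappa$. By the estimates in the proof of Lemma 5, the vector $u-\bar u$ has Euclidean norm $O(\sqrt{n/\lambda})$ and entries $O(\sqrt{\log n/\lambda})$. So $uu^T-\bar u\bar u^T$ has operator norm $O(n/\sqrt\lambda)$ and entries $O(\sqrt{\log n/\lambda})$. This gives (3).

Finally, every model in $\mathcal H_n$ has $\bar d=\lambda\mathbf1$, so the two definitions of $M$ coincide on $\mathcal H_n$. The proof of Theorem 2 therefore applies unchanged. ∎
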